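# Exact multi-criteria approximation thresholds for the resource constrained shortest path problem with many resources

Claude

*Autonomous unpublished manuscript*

**Abstract** If the number of resources is part of the input, the resource constrained shortest path problem has no polynomial time multi-criteria approximation scheme unless $P=NP$, even on chains of triangles. We ask which constant guarantees remain possible, and on which graphs. An $(\alpha;\beta)$-approximation algorithm may exceed the optimal cost by a factor $\alpha$ and each budget by a factor $\beta$. Assuming nonnegative costs and $P\ne NP$, we determine the attainable pairs for every minor-closed class of undirected multigraphs, and for every class of acyclic digraphs closed under butterfly minors. They are the pairs with $\beta\ge d$ and $\alpha\ge\beta/(\beta-d+1)$, where $d$ is the largest thickness of arbitrarily long chains of parallel edges in the class. The lower bounds come from a general dichotomy. For any polynomially solvable minimization problem whose instances are closed under direct sums, every attainable constant guarantee is attained by filtering the linear programming relaxation. On such classes the same curve holds for spanning trees, matroid bases and bipartite perfect matchings, with $d$ the largest size of a minimal set meeting all solutions.

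**Keywords** multi-criteria approximation algorithms · resource constrained shortest path · multi-budgeted combinatorial optimization · graph minors

## 1 Introduction

The RESOURCE CONSTRAINED SHORTEST PATH problem (RCSPP) asks for a cheapest $s$–$t$ path whose consumption of each of $k$ resources stays within a given budget. Horváth and Kis [10] gave a fully polynomial time multi-criteria approximation scheme for constant $k$, and showed that no polynomial time scheme exists when $k$ is part of the input, unless $P=NP$. Their hard instances are chains of triangles, and their reduction says nothing once the budgets may be exceeded by a factor of 2. This suggests the question studied here: *with arbitrarily many resources, exactly how much cost can be saved by a given violation of the budgets, and how does the answer depend on the graph?*

We use the general framework of [7, 10]. A *set system* $(U,\mathcal S)$ consists of a finite set $U$ and a nonempty family $\mathcal S$ of nonempty subsets of $U$, called solutions. Given costs $c:U\to\mathbb Q_{\ge0}$, weights $\mathbf w:U\to\mathbb Q^k_{\ge0}$ and limits $\mathbf L\in\mathbb Q^k_{>0}$, the *budgeted problem* is

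$$\min c(S)\ \text{ subject to }\ S\in\mathcal S,\ \ \mathbf w(S)\le\mathbf L. \tag{1}$$

Throughout, costs are nonnegative, $k$ is part of the input, and $\alpha,\beta\ge1$ are rational constants. An *$(\alpha;\beta)$-approximation algorithm* runs in polynomial time and, whenever (1) is feasible with optimum $OPT$, returns some $S\in\mathcal S$ with $c(S)\le\alpha\, OPT$ and $\mathbf w(S)\le\beta\mathbf L$.

A class of set systems is *tractable* if, without budgets, a cheapest solution can be found in polynomial time. The *direct sum* of set systems on disjoint universes has as its solutions the unions of one solution from each summand. The *$N$-th power* of a system is the direct sum of $N$ copies of it. A class is *closed under powers* if the $N$-th power of any fixed member is a member and can be constructed in time polynomial in $N$. Direct sums correspond to series composition for paths, to gluing at a node for spanning trees, and to disjoint union for perfect matchings.

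A *transversal* is a subset of $U$ meeting every solution. The *width* of a set system is the largest size of an inclusionwise minimal transversal. Thus the width is the size of the largest minimal $s$–$t$ cut for paths, of the largest bond for spanning trees, and of the largest cocircuit for matroid bases. Finally, the *chain* $\Theta_{d,h}$ has nodes $0,\dots,h$, and $d$ parallel edges (or arcs) from $i-1$ to $i$ for each $1\le i\le h$.

*Related work* For constant $k$, multi-criteria schemes are given in [7, 10, 17]. For unrestricted $k$, the reduction in [10] excludes the guarantee $(1+\varepsilon;2-\varepsilon)$ for $\varepsilon<0.3606$. Without costs, minimizing the violation is the min-max shortest path problem. On general graphs it has no constant factor approximation under standard assumptions [13], and nearly matching polylogarithmic bounds are known for quasi-polynomial time [4, 15]. The case of chains with unbounded $d$ is treated in [12].

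The closest earlier results concern promise problems. The theorems on promise satisfiability of Austrin, Guruswami and Håstad [2] (for $d=2$) and of Brandts, Wrochna and Živný [3] (for all $d$) imply that violation $\beta<d$ is unattainable on the chains $\Theta_{d,h}$, whatever the cost. Guruswami and Lee [9] proved that large independent sets are hard to find in hypergraphs with nearly balanced rainbow colourings. Essentially the gap of our Lemma 1 can be deduced from their theorem, so we do not claim that gap as new. We include an elementary proof, which is possible because a budget may involve many elements.

Filtering of linear programs is due to Lin and Vitter [16]. That a relaxation can be optimal for a whole family of problems was shown, under the Unique Games Conjecture and without violation of constraints, in [14, 18]. The width of two-terminal acyclic digraphs was studied by Deligkas and Meir [5] under the name parallel width.

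*Our results* First, we show that filtering is the best possible algorithm on every tractable class closed under powers. Let $\operatorname{conv}(\mathcal S)$ be the convex hull of the characteristic vectors $\chi^S$ of the solutions. Call $(U,\mathcal S)$ *$(\alpha,\beta)$-filterable* if for every rational $x\in\operatorname{conv}(\mathcal S)$ and every $c:U\to\mathbb Q_{\ge0}$ there is an $S\in\mathcal S$ such that

$$x_u\ge 1/\beta\ \text{ for all } u\in S,\qquad\text{and}\qquad c(S)\le\alpha\,c\cdot x .$$

This property does not mention budgets.

**Theorem 1** *Let $\mathcal C$ be a tractable class of set systems which is closed under powers. If every member of $\mathcal C$ is $(\alpha,\beta)$-filterable, then the budgeted problem on $\mathcal C$ has an $(\alpha;\beta)$-approximation algorithm. Otherwise it has none unless $P=NP$, even if all weights are 0 or 1.*

Second, for paths, matroid bases (including spanning trees) and bipartite perfect matchings, the attainable region depends only on the width.

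**Theorem 2** *Suppose $P\ne NP$. Let $\mathcal C$ be a tractable class, closed under powers, each member of which consists of the $s$–$t$ paths of a directed or undirected graph, the bases of a matroid, or the perfect matchings of a bipartite graph. Let $d$ be the supremum of the widths in $\mathcal C$. The budgeted problem on $\mathcal C$ has an $(\alpha;\beta)$-approximation algorithm if and only if*

$$d<\infty,\qquad \beta\ge d,\qquad \alpha\ge\frac{\beta}{\beta-d+1}. \tag{2}$$

The chains of triangles in [10] have width 2. On them, the optimal guarantees are therefore exactly $(1+\varepsilon;1+1/\varepsilon)$ for $0<\varepsilon\le1$. In particular, the cost guarantee $\alpha=1$, which is available for constant $k$, cannot be kept with any constant violation.

Third, for paths we replace closure under powers by closure under minors. Here a class may have unbounded width and still admit constant guarantees. Parallel edges are allowed and are kept when taking minors, while loops are discarded. A *butterfly minor* of a digraph is obtained by deleting nodes and arcs, and by contracting arcs that are the only arc leaving their tail or the only arc entering their head. For a class $\mathcal G$, let $d(\mathcal G)$ be the supremum of all $d$ such that $\Theta_{d,h}\in\mathcal G$ for every $h$, and let $d(\mathcal G)=1$ if there is no such $d$.

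**Theorem 3** *Suppose $P\ne NP$. Let $\mathcal G$ be a minor-closed class of undirected multigraphs, or a class of acyclic digraphs closed under butterfly minors. The RCSPP on $\mathcal G$, with $s$ and $t$ given in the input, has an $(\alpha;\beta)$-approximation algorithm if and only if (2) holds with $d=d(\mathcal G)$.*

For example, $d=2$ for the graphs in which every block is an edge or a cycle after a bounded number of nodes are deleted, and $d=\infty$ for outerplanar multigraphs. On any class covered by Theorem 3, a multi-criteria approximation scheme exists only if $d=1$, and then the problem is solvable exactly in polynomial time.

## 2 Proof of Theorem 1

### 2.1 The filtering algorithm

---

**Algorithm 1** Filtering for (1)

1: find an optimal solution $x$ of $\min\{c\cdot x:\ x\in\operatorname{conv}(\mathcal S)+\mathbb R^U_{\ge0},\ \sum_u x_u\mathbf w(u)\le\mathbf L\}$, and stop if there is none
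2: $Z\leftarrow\{u\in U: x_u<1/\beta\}$
3: **return** a cheapest $S\in\mathcal S$ disjoint from $Z$, if there is one

---

**Proposition 1** *On a tractable class, Algorithm 1 runs in polynomial time, and any output $S$ satisfies $\mathbf w(S)\le\beta\mathbf L$. If (1) is feasible and $(U,\mathcal S)$ is $(\alpha,\beta)$-filterable, then there is an output, and its cost is at most $\alpha\,OPT$.*

*Proof* By tractability we can minimize linear functions over $\operatorname{conv}(\mathcal S)+\mathbb R^U_{\ge0}$; a function with a negative coefficient is unbounded. By the equivalence of optimization and separation [8], line 1 yields a rational $x$ in polynomial time. For line 3 we raise the cost of each element of $Z$ to $c(U)+1$ and find a cheapest solution.

Any output satisfies $\chi^S\le\beta x$, hence $\mathbf w(S)\le\beta\mathbf L$. If (1) is feasible, then $c\cdot x\le OPT$. Choose a rational $x'\in\operatorname{conv}(\mathcal S)$ with $x'\le x$. Filterability applied to $x'$ gives a solution which avoids $Z$ and costs at most $\alpha\,c\cdot x'\le\alpha\,OPT$. □

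### 2.2 Hardness

We reduce from LABEL COVER. An instance is a simple bipartite graph $(V\cup Y,E)$, in which all nodes of $V$ have the same degree and all nodes of $Y$ have degree $\Delta$, together with maps $\pi_{vy}:[R]\to[R]$ for $vy\in E$. Here $[R]=\{1,\dots,R\}$. A labeling $\ell:V\cup Y\to[R]$ satisfies the edge $vy$ if $\pi_{vy}(\ell(v))=\ell(y)$.

We use the following consequence of the PCP theorem and parallel repetition [1, 6, 19]. *For every $\sigma>0$ there are constants $R$ and $\Delta$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a $\sigma$ fraction of them.*

**Lemma 1** *Fix a set system $(U,\mathcal S)$, a rational $x\in\operatorname{conv}(\mathcal S)$, and constants $\beta\ge1$ and $0<\delta<1$. Let $Z=\{u:x_u<1/\beta\}$. There is a polynomial time algorithm which maps a 3SAT formula to a number $N$ and a collection of budgets with 0/1 weights on the $N$-th power of $(U,\mathcal S)$, such that:*

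*a) if the formula is satisfiable, then some solution meets all budgets and uses each $u\in U$ in exactly $x_uN$ copies;*

*b) otherwise, every solution that meets all budgets within the factor $\beta$ uses each $u\in Z$ in at most $\delta N$ copies.*

*Proof* Write $x=\frac1q\sum_{a=1}^q\chi^{S_a}$ with solutions $S_a$, not necessarily distinct. Choose a rational $\eta>0$ such that $\beta(x_u+\eta)<1$ for all $u\in Z$. Put $\theta=\eta\delta/4$, choose $0<\sigma<\delta\theta^3/2$, and transform the formula into a LABEL COVER instance with gap $\sigma$.

We take one copy of $(U,\mathcal S)$ for each pair $(v,z)\in V\times[q]^R$, so $N=|V|q^R$. Let $\Gamma(y)$ denote the set of neighbours of $y\in Y$. A map $j:\Gamma(y)\to[R]$ is *consistent* if $\pi_{vy}(j(v))$ is the same for all $v\in\Gamma(y)$. For $u\in Z$, a nonempty set $X\subseteq\Gamma(y)\times[q]^R$ is *$(y,u)$-balanced* if

$$\bigl|\{(v,z)\in X:\ u\in S_{z_{j(v)}}\}\bigr|\le(x_u+\eta)|X|\quad\text{for every consistent } j. \tag{3}$$

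For each $y\in Y$, each $u\in Z$ and each $(y,u)$-balanced set $X$ we create a resource with limit $(x_u+\eta)|X|$. Its weight is 1 on the element $u$ of every copy in $X$, and 0 elsewhere. Since $q$, $R$ and $\Delta$ are constants, the construction takes polynomial time.

To prove a), let $\ell$ satisfy all edges, and choose $S_{z_{\ell(v)}}$ in the copy $(v,z)$. Each $u$ is then used in $x_uN$ copies. The restriction of $\ell$ to each $\Gamma(y)$ is consistent, so all budgets are met by (3).

To prove b), suppose that a solution meets all budgets within the factor $\beta$ and uses some $u\in Z$ in more than $\delta N$ copies. Let $f_v(z)=1$ if it uses $u$ in the copy $(v,z)$, and let $f_v(z)=0$ otherwise. For $i\in[R]$ put

$$g_i(z)=\chi^{S_{z_i}}_u-x_u,\qquad a_{v,i}=\mathbb E\,[f_v(z)g_i(z)],$$

where $z$ is uniform in $[q]^R$. The functions $g_i$ are independent, have mean zero, and have absolute value at most 1. They are thus orthogonal, and Bessel's inequality gives $\sum_i a_{v,i}^2\le1$. Hence the list $I_v=\{i:a_{v,i}\ge\theta\}$ has at most $\theta^{-2}$ elements.

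Let $X_y=\{(v,z):v\in\Gamma(y),\ f_v(z)=1\}$, and call $y$ *good* if $|X_y|\ge\frac\delta2\Delta q^R$. By regularity, the average of $|X_y|/(\Delta q^R)$ exceeds $\delta$, so at least a $\delta/2$ fraction of $Y$ is good.

Fix a good $y$. If $X_y$ were $(y,u)$-balanced, the solution would consume $|X_y|>\beta(x_u+\eta)|X_y|$ units of its resource, which is impossible. So (3) fails for $X_y$ and some consistent map $j_y$. Subtracting $x_u|X_y|$ and dividing by $\Delta q^R$, we obtain

$$\frac1\Delta\sum_{v\in\Gamma(y)}a_{v,j_y(v)}>\frac{\eta|X_y|}{\Delta q^R}\ge2\theta .$$

Every term is at most 1, so $j_y(v)\in I_v$ for at least a $\theta$ fraction of the nodes $v\in\Gamma(y)$.

Now label each good $y$ by the common value of $\pi_{vy}(j_y(v))$. Label each $v$ with $I_v\neq\emptyset$ by a uniformly random element of $I_v$, and label the other nodes arbitrarily. The expected fraction of satisfied edges is at least $\frac\delta2\cdot\theta\cdot\theta^2>\sigma$. Therefore the formula is satisfiable. □

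The first statement of Theorem 1 follows from Proposition 1. For the second, let $(U,\mathcal S)\in\mathcal C$ fail to be $(\alpha,\beta)$-filterable, as witnessed by $x$ and $c$, and let $Z=\{u:x_u<1/\beta\}$. As $\mathcal S$ is finite, there is a number $\gamma>\alpha\,c\cdot x$ such that every solution avoiding $Z$ costs at least $\gamma$. This is vacuously true if no solution avoids $Z$. Choose $\delta>0$ with $(1-|U|\delta)\gamma>\alpha\,c\cdot x$, apply Lemma 1, and put the costs $c$ on every copy.

If the formula is satisfiable, then $OPT\le N\,c\cdot x$. An $(\alpha;\beta)$-approximation algorithm then finds a solution of cost at most $\alpha N\,c\cdot x$ which meets the budgets within the factor $\beta$. If the formula is not satisfiable, every solution meeting the budgets within the factor $\beta$ avoids $Z$ in at least $(1-|U|\delta)N$ copies, so it costs more than $\alpha N\,c\cdot x$. Running the algorithm for its polynomial time bound and checking its output would thus decide 3SAT. □

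## 3 Proof of Theorem 2

The bound $\beta/(\beta-d+1)$ increases with $d$ for $d\le\beta$. By Theorem 1, it therefore suffices to prove the next two propositions.

**Proposition 2** *If a set system of width $d$ is $(\alpha,\beta)$-filterable, then (2) holds.*

*Proof* Let $B=\{u_1,\dots,u_d\}$ be a minimal transversal. By minimality, there are solutions $S_i$ with $S_i\cap B=\{u_i\}$. For $x=\frac1d\sum_i\chi^{S_i}$, every solution contains an element of value $1/d$. Hence $\beta\ge d$.

Next take a rational $0<p<1/\beta$, and let

$$x=p\sum_{i<d}\chi^{S_i}+(1-(d-1)p)\chi^{S_d}.$$

Give $u_d$ cost 1 and all other elements cost 0. A solution whose elements all have value at least $1/\beta$ avoids $u_1,\dots,u_{d-1}$, so it contains $u_d$. Thus $1\le\alpha(1-(d-1)p)$. Letting $p$ tend to $1/\beta$ finishes the proof. □

**Proposition 3** *Let $\mathcal S$ consist of the $s$–$t$ paths of a directed or undirected graph, the bases of a matroid, or the perfect matchings of a bipartite graph. If its width is at most $d$ and (2) holds, then it is $(\alpha,\beta)$-filterable.*

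*Proof* Fix $x\in\operatorname{conv}(\mathcal S)$ and $c\ge0$. Let $Z=\{u:x_u<1/\beta\}$ and $\lambda=1-(d-1)/\beta$. Every transversal $B$ satisfies $x(B)\ge1$. If no solution avoided $Z$, then $Z$ would contain a minimal transversal $B$, and $x(B)<d/\beta\le1$, a contradiction. So let $M$ be a cheapest solution avoiding $Z$. Since $\alpha\ge1/\lambda$, it is enough to show that

$$c\cdot x\ge\lambda\,c(M). \tag{4}$$

*Paths.* Give capacity $x_u$ to each $u\notin Z$, and capacity 0 to the elements of $Z$. A minimal $s$–$t$ cut meets $M$, so at most $d-1$ of its elements lie in $Z$. Its capacity is therefore at least $\lambda$. By the max-flow min-cut theorem there is an $s$–$t$ flow of value $\lambda$, which we may take to be a sum of path flows. Each of its paths avoids $Z$ and so costs at least $c(M)$. The flow costs at most $c\cdot x$, which proves (4).

*Matroid bases.* For $\tau\ge0$ let $M_\tau=\{e\in M:c(e)>\tau\}$. Let $A$ be the set of elements not spanned by $M\setminus M_\tau$. Every basis has at least $|M_\tau|$ elements in $A$, so $x(A)\ge|M_\tau|$.

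For each $u\in A$ there is an $e\in M_\tau$ such that $M-e$ does not span $u$. Thus $A$ is covered by the fundamental cocircuits of the elements $e\in M_\tau$. Each of these has at most $d$ elements, one of which is $e\notin Z$. It follows that $x(A\cap Z)\le|M_\tau|(d-1)/\beta$, and so $x(A\setminus Z)\ge\lambda|M_\tau|$.

Every $u\in A\setminus Z$ costs more than $\tau$, since otherwise exchanging it for the element $e$ above would give a cheaper basis avoiding $Z$. Hence $x(\{u:c(u)>\tau\})\ge\lambda|M_\tau|$. Integrating over $\tau$ gives (4).

*Bipartite perfect matchings.* Here $\operatorname{conv}(\mathcal S)$ consists of the nonnegative vectors that sum to 1 at every node. Choose $y$ maximizing $y(M)$ over the nonempty compact set

$$\{y\in\operatorname{conv}(\mathcal S):\ c\cdot y\le c\cdot x,\ \ y_u\le x_u\text{ for all }u\in Z\}.$$

Let $H=(\operatorname{supp}(y)\cup M)\setminus Z$. We claim that $M$ is the only perfect matching in $H$. If $S$ were another one, then for small $\varepsilon>0$ the vector $y+\varepsilon(\chi^M-\chi^S)$ would be nonnegative and would sum to 1 at every node. It would agree with $y$ on $Z$, and it would cost no more than $y$ because $c(M)\le c(S)$. Its value on $M$ would be larger, contradicting the choice of $y$.

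Consequently, for each $e\in M$ the set $(U\setminus H)\cup\{e\}$ is a transversal. Let $B$ be a minimal transversal contained in it. Since $B$ meets $M\subseteq H$, we have $e\in B$. Each of the at most $d-1$ other elements of $B$ lies in $Z$ or outside $\operatorname{supp}(y)$, so its $y$-value is less than $1/\beta$. From $y(B)\ge1$ we get $y_e\ge\lambda$. Hence $c\cdot x\ge c\cdot y\ge\lambda\,c(M)$. □

## 4 Proof of Theorem 3

Let $d=d(\mathcal G)$. For any finite $d'$ with $2\le d'\le d$, the chains $\Theta_{d',h}$ belong to $\mathcal G$. With their end nodes as terminals, they form a class of width $d'$ which is closed under powers. Theorem 2 thus shows that (2) is necessary. For $d=1$, condition (2) always holds.

For sufficiency, let $d<\infty$ and fix $h$ with $\Theta_{d+1,h}\notin\mathcal G$. No graph in $\mathcal G$ has this chain as a minor (a butterfly minor, in the directed case).

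By the width of $(G,u,v)$ we mean the width of the system of $u$–$v$ paths in $G$. A set is a transversal of a direct sum exactly when it contains a transversal of some summand. So the width of a series composition is the largest width of its parts.

A path from $u$ to $v$ in $G$ is called *$p$-narrow* if it is a single edge or arc, or if it lies in $G-X$ for some set $X$ of at most $p$ nodes such that $(G-X,u,v)$ has width at most $d$. The algorithm rests on the following lemma.

**Lemma 2** *There is a constant $p$, depending only on $\mathcal G$, such that every path in a graph of $\mathcal G$ is a concatenation of at most $p$ paths which are $p$-narrow.*

### 4.1 Acyclic digraphs

*Proof of Lemma 2 for acyclic digraphs* Let $P$ be a path in $G$ from $u_0$ to $t$. Suppose that $u_i\ne t$ has been defined. If $(G,u_i,t)$ has width at most $d$, we stop, and the rest of $P$ is $0$-narrow. Otherwise let $u_{i+1}$ be the first node of $P$ after $u_i$ such that $(G,u_i,u_{i+1})$ has width greater than $d$. The part of $P$ from $u_i$ to $u_{i+1}$ is then a single arc, possibly preceded by a $0$-narrow path. It suffices to show that $u_h$ is never defined, since then $p=2h$ works.

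Suppose that $u_0,\dots,u_h$ are defined. For each $i<h$ take a minimal $u_i$–$u_{i+1}$ cut $B_i$ with more than $d$ arcs. We turn it into parallel arcs as in [5, Proposition 21]. In $G-B_i$, the set of nodes reachable from $u_i$ is disjoint from the set of nodes that can reach $u_{i+1}$. By minimality, every arc of $B_i$ goes from the first set to the second.

Choose $d+1$ of these arcs, a minimal out-tree in the first set connecting $u_i$ to their tails, and a minimal in-tree in the second set connecting their heads to $u_{i+1}$. Together they form a subgraph $G_i$. Every node of $G_i$ lies between $u_i$ and $u_{i+1}$ in a topological order of $G$. Thus the subgraphs $G_i$ are disjoint, except that $G_{i-1}$ and $G_i$ share $u_i$.

Delete everything outside these subgraphs and contract the trees, starting at their roots. When it is contracted, each arc of an out-tree is the only arc entering its head, and each arc of an in-tree is the only arc leaving its tail. We obtain $\Theta_{d+1,h}$ as a butterfly minor, a contradiction. □

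### 4.2 Undirected graphs

We use a theorem of Huynh, Joret, Micek, Seweryn and Wollan [11]. *For every $l$ there is a $\kappa$ such that every simple graph without a $2\times l$ grid minor has a proper colouring with at most $\kappa$ colours in which every 2-connected subgraph has a node whose colour occurs only once in that subgraph.*

*Proof of Lemma 2 for undirected graphs* The $2\times h(d+1)$ grid has $\Theta_{d+1,h}$ as a minor. To see this, split the rungs into $h$ groups of $d+1$ consecutive rungs, and contract both rails within each group. Between consecutive groups contract one rail edge and delete the other, alternating between the two rails.

So there is a constant $\kappa$ such that the simple graph underlying any $G\in\mathcal G$ has a colouring as above. Fix $G$ and such a colouring. In any subgraph of $G$, every block containing an edge has a node whose colour is unique in that block. For blocks with two nodes this holds because the colouring is proper.

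Define $p_1=0$ and $p_r=h+(h-1)(2p_{r-1}+2)$. We prove the following statement by induction on $r$.

*Let $P$ be a path in $G-X$, and suppose that each block of $G-X$ containing an edge of $P$ has at most $r$ colours. Then $P$ is a concatenation of at most $p_r$ paths which are $(|X|+r)$-narrow.*

For $r=1$ the path has no edges. Let $r\ge2$, and let $H_1,\dots,H_m$ be the blocks of $G-X$ containing edges of $P$, in the order of traversal. Say that $P$ enters $H_i$ at $u_{i-1}$ and leaves it at $u_i$. Call $H_i$ *wide* if $(H_i,u_{i-1},u_i)$ has width greater than $d$.

Deleting a minimal $u_{i-1}$–$u_i$ cut from $H_i$ leaves two components, and every edge of the cut joins them. So a wide block can be contracted to at least $d+1$ parallel edges between $u_{i-1}$ and $u_i$. Any block can also be contracted to a single node. Since $\Theta_{d+1,h}$ is not a minor of $G$, at most $h-1$ of the blocks are wide.

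The other blocks form at most $h$ maximal runs of consecutive blocks. For a run $H_{i+1},\dots,H_j$, the $u_i$–$u_j$ paths of $G-X$ are exactly those of the series composition of these blocks. Hence the part of $P$ in each run is $|X|$-narrow.

In a wide block $H_i$, choose a node $z$ of unique colour. The part of $P$ in $H_i$ consists of at most two edges incident with $z$ and at most two subpaths in $H_i-z$. A block of $G-(X\cup\{z\})$ containing an edge of one of these subpaths lies in $H_i-z$, so it has at most $r-1$ colours. By induction, each subpath splits into at most $p_{r-1}$ paths which are $(|X|+r)$-narrow. Altogether we have at most $p_r$ parts, as claimed.

Taking $X=\emptyset$ and $r=\kappa$ proves the lemma with $p=\max\{p_\kappa,\kappa\}$. □

### 4.3 The algorithm

Assume (2), and let $p$ be as in Lemma 2. A *piece* is a triple $(H,u,v)$ with $u\neq v$, where $H$ is either a single edge or arc of $G$ from $u$ to $v$, or a graph $G-X$ with $|X|\le p$ that contains a $u$–$v$ path. A *route* is a sequence of at most $p$ pieces which starts at $s$ and ends at $t$, and in which each piece starts where the previous one ends. There are polynomially many routes.

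For each route we form the series composition of disjoint copies of its pieces. Every copy of an edge or arc keeps its cost and weights. We run Algorithm 1 on this graph. Any output corresponds to an $s$–$t$ walk in $G$, and this walk contains an $s$–$t$ path of no greater cost and weights. We return the cheapest path found. By Proposition 1, it meets all budgets within the factor $\beta$.

Let $P$ be an optimal solution of (1). By Lemma 2, some route has only pieces of width at most $d$ and contains a copy of $P$. Its series composition has width at most $d$, so it is $(\alpha,\beta)$-filterable by Proposition 3. By Proposition 1, this route yields a path of cost at most $\alpha\,c(P)$. This completes the proof of Theorem 3. □

## 5 Final remarks

The curve (2) does not hold for all set systems. Let $U$ consist of the nodes and edges of $K_9$. For each node set $I$, take the solution formed by the nodes outside $I$ and the edges inside $I$. The minimal transversals are the triples $\{i,j,ij\}$, so the width is 3. Give the nodes cost 1 and the edges cost 0, and let $x$ be the average of the solutions with $|I|=3$. Then $c\cdot x=6$ and every edge has value $1/12$, while solutions without edges cost at least 8. By Theorem 1, on the powers of this system violation $\beta=9$ requires $\alpha\ge4/3$ unless $P=NP$, whereas (2) would allow $9/7$.

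Lemma 1 also applies to maximization. Suppose that a class closed under powers has a member with an element $u$ lying in some but not all solutions. Choose $x$ with $0<x_u<1/\beta$, give profit to $u$ only, and take $\delta<x_u/\alpha$. It follows that no constant guarantee $(\alpha;\beta)$ is attainable on that class, unless $P=NP$.

We do not know whether Theorem 3 extends to digraphs with cycles, or whether it has an analogue for spanning trees on minor-closed classes that are not closed under powers. It is also open whether Proposition 3 holds for perfect matchings in non-bipartite graphs.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.
2. P. Austrin, V. Guruswami, and J. Håstad. $(2+\varepsilon)$-SAT is NP-hard. *SIAM Journal on Computing*, 46(5):1554–1573, 2017.
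3. A. Brandts, M. Wrochna, and S. Živný. The complexity of promise SAT on non-Boolean domains. *ACM Transactions on Computation Theory*, 13(4), 2021.
4. C. Carlson, Y. Makarychev, and R. Mosenzon. Hardness of approximation for shortest path with vector costs. In *Proceedings of SODA*, pages 3905–3935, 2026.
5. A. Deligkas and R. Meir. Directed graph minors and serial-parallel width. In *Proceedings of MFCS*, 2018. arXiv:1711.01806.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
7. F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146(1-2):525–554, 2014.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
9. V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38(3):547–599, 2018.
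10. M. Horváth and T. Kis. Multi-criteria approximation schemes for the resource constrained shortest path problem. *Optimization Letters*, 12:475–483, 2018.
11. T. Huynh, G. Joret, P. Micek, M. T. Seweryn, and P. Wollan. Excluding a ladder. *Combinatorica*, 42:405–432, 2022.
12. A. Kasperski, A. Kurpisz, and P. Zieliński. Approximability of the robust representatives selection problem. *Operations Research Letters*, 43(1):16–19, 2015.
13. A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109(5):262–266, 2009.
14. A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi. On LP-based approximability for strict CSPs. In *Proceedings of SODA*, 2011.
15. S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust $s$–$t$ path. In *Proceedings of ICALP*, 2024.
16. J.-H. Lin and J. S. Vitter. $\varepsilon$-approximations with minimum packing constraint violation. In *Proceedings of STOC*, pages 771–782, 1992.
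17. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.
18. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, pages 245–254, 2008.
19. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
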